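# Sharp Selection Consistency for Global Fréchet Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fréchet ridge selection operator (FRiSO) selects predictors for a metric space valued response by dividing a budget $\tau$ among them. The existing consistency theorem keeps the number $p$ of predictors fixed and asks only that $\tau\to\infty$. We show that this requirement is insufficient, and we find the correct one for every growth rate of $p$. Over a class of smooth models with a fixed number of important predictors, FRiSO is selection consistent if and only if $\tau\to\infty$ and $\tau^3\operatorname{median}\{\log p,n^{1/7},p\}=o(n)$. Thresholding its output at any positive constant then recovers the important predictors without an irrepresentable condition, in the optimal range $\log p=o(n)$. We also find the condition and the sharp budget range under which no thresholding is needed. Finally, a refitting step gives exact recovery in compact metric spaces without smoothness or entropy assumptions.

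**Key words:** Exact support recovery, High-dimensional predictors, Irrepresentable condition, Random objects, Ridge regression, Tuning parameter.

## 1 Introduction

### 1.1 Background and Motivation

Distributions, covariance matrices and directions often occur as responses in studies with many covariates. Global Fréchet regression (Petersen and Müller 2019) models such responses through weighted Fréchet means, so it has no coefficient vector to which a sparsity penalty could be applied. Tucker, Wu and Müller (2023), henceforth TWM, overcame this by adapting the ridge selection operator of Wu (2021). Their method, FRiSO, gives predictor $j$ the ridge penalty $1/\lambda_j$ and minimizes the training error subject to $\sum_j\lambda_j=\tau$.

Theorem 1 of TWM states that, for fixed $p$ and any $\tau_n\to\infty$, the estimate $\hat\lambda_j$ diverges for important predictors and tends to zero for the others. It gives no rate and does not say whether the selected set $\{j:\hat\lambda_j>0\}$ is correct. Coulter et al. (2024) later derived the gradient of the criterion for distributional responses and a fast algorithm.

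Subsequent selection theory concerns other estimators. Yang et al. (2025) pointed out that the theorem of TWM does not give support recovery. They proved support recovery for an additive elastic net with finitely many important predictors, assuming $p=o(\sqrt n)$, sparsity invariance and an irrepresentable condition. They also obtained an oracle property for a folded concave version, given a good initial estimator. The sparse dimension reduction method of Weng et al. (2023) allows $\log p=o(n)$ and growing sparsity under an irrepresentable condition. Tian et al. (2025) and Xu et al. (2026) established sure screening when the marginal or factor-adjusted marginal signals are strong enough.

We return to FRiSO itself and strengthen the theorem of TWM in four ways.

1. We prove selection consistency with a rate, for $\log p=o(n)$ and with no irrepresentable condition (Theorem 1).
2. We identify an index that decides, apart from a boundary case, whether the unimportant $\hat\lambda_j$ are exactly zero (Theorem 2).
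3. We show that the budget ranges in both results are sharp for every sequence $p_n$ (Theorem 3). In particular, the theorem of TWM is false without an upper bound on $\tau_n$, already in linear regression with two predictors.
4. We obtain exact recovery after refitting when the response space is only assumed compact (Theorem 4).

Section 2 reviews the estimator and Section 3 contains the results. Section 4 treats particular response spaces, and Section 5 concludes. Proofs are in the appendix.

### 1.2 Preliminaries

Let $(\Omega,d)$ be a compact metric space with covering numbers $\mathcal N(r)$. We observe independent copies $(x_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^p\times\Omega$, where $p=p_n\ge2$. The method is invariant under translation of $X$, so we take $EX=0$. Write $\Sigma=\operatorname{cov}(X)$, $S$ for the sample covariance matrix with divisor $n$, and $\mathbb P_n$ for a sample average. The Euclidean norm is $|\cdot|$.

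The important predictors form a set $I$ of size $s\ge1$ with nonempty complement $N$, and $Y$ is conditionally independent of $X_N$ given $X_I$. The number $s$ and the law of $(X_I,Y)$ do not depend on $n$. The conditional law of $X_N$ may. The budget $\tau=\tau_n$ is deterministic, and
$$\epsilon=\sqrt{(\log p)/n},\qquad \kappa_n=\operatorname{median}\{\log p,\ n^{1/7},\ p\}.$$

## 2 Individually Penalized Ridge Fréchet Regression

### 2.1 Global Fréchet Regression

Let $\Gamma=\Sigma_{II}^{-1}\Sigma_{IN}$, with columns $\Gamma_j$, and put $\tilde X=\Sigma_{II}^{-1}X_I$ and $Z=X_N-\Gamma^TX_I$.

**Condition [C1]:** $\Sigma_{II}$ is invertible and $E(Z\mid X_I)=0$.

**Condition [C2]:** For a constant $K$ not depending on $n$, almost surely $\max_j|X_j|\le K$ and $\operatorname{cov}(X_N\mid X_I)\succeq K^{-1}\mathrm{Id}$. Moreover, $E(v^TX)^4\le K|v|^4$ for all $v$.

Condition [C1] is equivalent to Condition [A] of TWM. For $t\in\mathbb R^s$ define
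$$\Phi_t=\phi_0+\sum_{k\in I}t_k\phi_k,\qquad \phi_0(\omega)=E\,d^2(Y,\omega),\qquad \phi_k(\omega)=E\{\tilde X_k\,d^2(Y,\omega)\}.$$
By [C1], the components of $\Sigma^{-1}E\{Xd^2(Y,\omega)\}$ in $N$ vanish. The population criterion of global Fréchet regression at $x$ is therefore $\Phi_{x_I}$.

### 2.2 Fréchet Ridge Selection Operator

For $\lambda\in[0,\infty)^p$ let $\Lambda=\operatorname{diag}(\lambda)$. For positive semidefinite $Q$ we read $(Q+\Lambda^{-1})^{-1}$ as $(\mathrm{Id}+\Lambda Q)^{-1}\Lambda$. The ridge estimator is
$$\hat R(x;\lambda)\in\arg\min_{\omega\in\Omega}\frac1n\sum_{i=1}^n\{1+(x-\bar x)^T(S+\Lambda^{-1})^{-1}(x_i-\bar x)\}\,d^2(Y_i,\omega).\tag{1}$$
The population version of this criterion is $\Phi_{t_\lambda(x)}$, where
$$t_\lambda(x)=x_I-A_\lambda^Tx$$
and $A_\lambda$ consists of the columns of $(\mathrm{Id}+\Lambda\Sigma)^{-1}$ indexed by $I$. FRiSO is any global minimizer $\hat\lambda$ of
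$$f(\lambda)=\frac1n\sum_{i=1}^nd^2\{Y_i,\hat R(x_i;\lambda)\}\quad\text{subject to }\lambda_j\ge0,\ \ \sum_j\lambda_j=\tau .\tag{2}$$
Ties in (1) at $x_i$ are resolved in favor of a point nearest to $Y_i$. Then $f$ is lower semicontinuous and $\hat\lambda$ exists. The budget spent on unimportant predictors is
$$L=\sum_{j\in N}\hat\lambda_j .$$

**Definition 1.** *FRiSO is selection consistent if $\min_{k\in I}\hat\lambda_k\to\infty$ and $L\to0$ in probability.*

For fixed $p$ this is the conclusion of Theorem 1 of TWM.

## 3 Variable Selection in High Dimensions

### 3.1 Selection Consistency

We first require the model to be correct and identifiable.

**Condition [C3]:**

(i) A closed set $\mathcal T\subset\mathbb R^s$, not depending on $n$, contains $t_\lambda(x)$ for all $\lambda$ and all $x$ in the support of $X$. For $t\in\mathcal T$, the function $\Phi_t$ has a unique minimizer $m(t)$.

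(ii) Almost surely, $m(X_I)$ is the unique minimizer of $E\{d^2(Y,\cdot)\mid X_I\}$.

(iii) For each $M<\infty$, the bias $E\,d^2\{m(X_I),m(t_\lambda(X))\}$ is bounded away from zero over all $n$ and all $\lambda$ with $\min_{k\in I}\lambda_k\le M$.

Letting $\lambda_I\to\infty$ shows that $\mathcal T$ contains the support of $X_I$. Part (iii) is a uniform version of Conditions [B] and [C] of TWM.

The next condition takes the place of their Condition [D]. It uses a Hilbert space representation of the loss, as in structured prediction (Ciliberto et al. 2020), but only near the regression surface. The estimator does not use this representation.

**Condition [C4]:** We have $\int_0^1\sqrt{\log\mathcal N(r)}\,dr<\infty$, and the following hold.

(i) There are an open set $\Omega_0\supset m(\operatorname{supp}X_I)$, a separable Hilbert space $\mathbb H$, a bounded $\mathbb H$-valued variable $W=W(Y)$, and a function $\Psi(h,\omega)$ that is continuous and affine in $h\in\mathbb H$, such that almost surely $d^2(Y,\cdot)-\Psi(W,\cdot)$ is constant on $\Omega_0$. Put
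$$b_0=EW,\qquad b_k=E(\tilde X_kW),\qquad h^*=b_0+\sum_{k\in I}X_kb_k,\qquad V=\operatorname{span}\{b_k:k\in I\}.$$

(ii) Almost surely, for $h$ in a ball of fixed radius about $h^*$, the function $\Psi(h,\cdot)$ has a unique minimizer $\pi(h)$ on $\Omega_0$, and $\ell(h)=d^2\{Y,\pi(h)\}$ has three derivatives bounded by a constant. Put $g=\nabla\ell(h^*)$ and $H=\nabla^2\ell(h^*)$.

(iii) $E\langle U,HU\rangle>0$ when $U$ is a nonzero element of $V$, and when $U=\sum_{k\in I}c_k\tilde X_kb_k$ with constants $c_k\ge0$ that are not all zero.

Section 4 verifies [C4] in flat and curved spaces. Proposition 1 below shows that it cannot simply be dropped.

Taking expectations in (i) gives $\pi(h^*)=m(X_I)$. By [C3](ii), $h^*$ then minimizes $E\{\ell(h)\mid X_I\}$, so
$$E(g\mid X)=0,\qquad \bar H:=E(H\mid X)=E(H\mid X_I)\succeq0.\tag{3}$$
For $a\in(0,\infty)^I$ define
$$U_a=\sum_{k\in I}\tilde X_kb_k/a_k,\qquad G(a)=\tfrac12E\langle U_a,HU_a\rangle .$$
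By [C4](iii), $G(a)\ge c\max_ka_k^{-2}$ for some $c>0$. Hence $G$ attains a minimum $G^*>0$ on $\{\sum_ka_k\le1\}$, at a point $a^*$ with $\sum_ka_k^*=1$.

This minimizer is unique. Since $G$ is convex in $(1/a_k)_{k\in I}$, the coordinatewise harmonic mean of two distinct minimizers would be another minimizer. Its coordinates would sum to less than one, and rescaling it would decrease $G$.

**Theorem 1.** *Assume [C1]–[C4], $\tau\to\infty$ and $\tau^3\log p=o(n)$. Then $\hat\lambda_I/\tau\to a^*$ in probability, and*
$$L=O_p\Big(\frac1\tau+\min\Big\{\frac{p\,\tau^3}{n},\ \frac{\tau^7}{n^2}\Big\}\Big).\tag{4}$$
*In particular, FRiSO is selection consistent if*
$$\tau\to\infty\quad\text{and}\quad\tau^3\kappa_n=o(n).\tag{5}$$
*In that case $P(\{j:\hat\lambda_j>t\}=I)\to1$ for every fixed $t>0$.*

The upper bound in (5) has three regimes.

| Number of predictors | Admissible budgets |
|---|---|
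| $p\le n^{1/7}$ | $\tau=o\{(n/p)^{1/3}\}$ |
| $n^{1/7}\le p\le\exp(n^{1/7})$ | $\tau=o(n^{2/7})$ |
| $p\ge\exp(n^{1/7})$ | $\tau=o\{(n/\log p)^{1/3}\}$ |

The choice $\tau=(n/\log p)^{1/5}$ satisfies (5) whenever $\log p=o(n)$.

Informally, a unit of budget given to the important predictors lowers $f$ by about $\tau^{-3}$. The best of $p$ pure noise predictors offers about $(\log p)/n$. An unimportant predictor with $|\Gamma_j|\asymp\sqrt n/\tau^2$ attracts a budget of about $\tau^3/n$, and [C2] leaves room for about $\min(p,\tau^4/n)$ such predictors. This is the origin of the exponent $2/7$.

### 3.2 Exact Support Recovery

The set that FRiSO reports is $\hat I=\{j:\hat\lambda_j>0\}$. For $k\in I$ and $j\in N$ let
$$q_k(a)=E(\tilde X_kHU_a),\qquad w_j(a)=\sum_{k\in I}\frac{\Gamma_{kj}b_k}{a_k},\qquad y_j(a)=\sum_{k\in I}\frac{\Gamma_{kj}q_k(a)}{a_k},$$
and define
$$\chi_j=\frac{\langle y_j(a^*),w_j(a^*)\rangle}{2G^*},\qquad \bar\chi_n=\max_{j\in N}\chi_j .$$

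**Theorem 2.** *Assume [C1]–[C4] and*
$$\tau\to\infty,\qquad\tau^4=o(n),\qquad\tau^3\log p=o(n).\tag{6}$$
*If $\limsup\bar\chi_n<1$, then $P(\hat I=I)\to1$. If $\liminf\bar\chi_n>1$, then $P(\hat I=I)\to0$.*

When $s=1$ we have $\chi_j=\Gamma_j^2$ in every response space. In a scalar linear model with coefficients $b_k$, the first-order condition for $a^*$ is $q_k(a^*)b_k/a_k^{*2}=2G^*$, so
$$\chi_j=\Big(\sum_k\Gamma_{kj}a_k^*/b_k\Big)\Big(\sum_k\Gamma_{kj}b_k/a_k^*\Big).$$
If also $\Sigma_{II}=\mathrm{Id}$, then $a_k^*\propto|b_k|^{2/3}$ and $\chi_j=(\sum_k\Gamma_{kj}b_k^{-1/3})(\sum_k\Gamma_{kj}b_k^{1/3})$.

The corresponding index for the lasso is $|\sum_k\Gamma_{kj}\operatorname{sign}b_k|$ (Zhao and Yu 2006). Neither condition implies the other. For $b=(1,8)$ and $\Gamma_j=(0.48,0.48)$, the lasso index is $0.96$ and $\chi_j=1.0368$. For $b=(1,64)$ and $\Gamma_j=(2,-1/2)$, the lasso index is $1.5$ and $\chi_j=0$.

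### 3.3 Sharpness

**Theorem 3.** *Let $p_n\ge2$ and $\tau_n>0$ be any sequences.*

*(a) If (5) fails, there is a sequence of scalar linear models satisfying [C1]–[C4] in which FRiSO is not selection consistent.*

*(b) If (6) fails, there is such a sequence with $\bar\chi_n\le1/4$ in which $P(\hat I=I)\not\to1$.*

Thus (5) is necessary and sufficient for selection consistency throughout the class [C1]–[C4].

For $p=2$ and $\tau_n=\sqrt n$, the proof uses independent uniform predictors and $Y=\theta X_1+e\in\Omega=[-3,3]$, and shows that $\hat\lambda_2\not\to0$. Condition [A] of TWM holds by independence, and [B]–[D] hold by their Propositions 2–4. Their assumptions (U0)–(U2) hold because the criteria are quadratic functions on an interval. So their Theorem 1 needs an upper bound on $\tau_n$. The last step of its proof compares only the bias terms of two allocations, and for large $\tau_n$ that difference is smaller than the sampling error.

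No method can extend the range $\log p=o(n)$. Take independent random signs as predictors, and $Y=\pm1$ with $E(Y\mid X)=\theta X_j$ for an unknown $j$. Each of these laws has Kullback–Leibler divergence at most $\theta^2$ from the law with $\theta=0$. By Fano's inequality, every selector has worst-case error probability at least $1-(n\theta^2+\log2)/\log p$. If $\limsup(\log p)/n>0$ and $\theta$ is a small constant, this stays away from zero along a subsequence.

### 3.4 Refitting

Without smoothness, slow growth of the budget does not ensure that $L\to0$.

**Proposition 1.** *There is a model with $p=2$ and $I=\{1\}$, satisfying [C1]–[C3] and Conditions [A]–[D] of TWM, in which $P(\hat\lambda_2>1)\to1$ along budget sequences that diverge arbitrarily slowly.*

Exact recovery is still possible by refitting and thresholding, a device familiar from the lasso (Meinshausen and Yu 2009; Wasserman and Roeder 2009). Let $\hat A=\{j:\hat\lambda_j>1\}$. The unpenalized global Fréchet criterion based on $\hat A$ is affine in $x_{\hat A}$, with slopes
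$$\hat\phi_{\hat A}(\omega)=S_{\hat A\hat A}^{-1}\,\mathbb P_n\{(X_{\hat A}-\bar x_{\hat A})\,d^2(Y,\omega)\}.$$
Define $\tilde I=\{j\in\hat A:\sup_\omega|\hat\phi_j(\omega)|>\tau^{-1/2}\}$. With $X_0=1$, let
$$\delta_n=\epsilon+E\max_{0\le j\le p}\sup_\omega|(\mathbb P_n-E)X_jd^2(Y,\omega)| .$$
Hoeffding's inequality on an $r$-net gives $\delta_n\le C\inf_{r>0}[r+\sqrt{\log\{p\,\mathcal N(r)\}/n}]$. Hence $\delta_n\to0$ in every compact space when $\log p=o(n)$. If the entropy integral in [C4] is finite, Dudley's bound gives $\delta_n\le C\epsilon$.

**Theorem 4.** *Assume [C1]–[C3], $\tau\to\infty$, $\tau\delta_n\to0$ and $\tau^3\log p=o(n)$. Then $\min_{k\in I}\hat\lambda_k\to\infty$ in probability and $P(\tilde I=I)\to1$.*

Whenever $\log p=o(n)$, such a budget can be chosen from $n$, $p$ and $\Omega$ alone.

## 4 Examples

### 4.1 Probability Distributions and Symmetric Positive Definite Matrices

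**Proposition 2.** *Assume [C1] and [C2]. Let $\Omega$ be a compact convex subset of a Hilbert space $\mathbb L$, with finite entropy integral. Let $Y$ be bounded in a separable Hilbert space $\mathbb H$ that is continuously embedded in $\mathbb L$. Suppose that $E(Y\mid X_I)=b_0+\sum_{k\in I}X_kb_k$ with $b_k\ne0$ for $k\in I$, and that $\Omega$ almost surely contains an $\mathbb H$-ball of fixed radius about this point. Then [C3] and [C4] hold.*

For distributions on $[0,1]$ with the Wasserstein metric, $\Omega$ is the set of quantile functions in $\mathbb L=L^2[0,1]$, and $\log\mathcal N(r)\le C/r$ (van der Vaart and Wellner 1996, Theorem 2.7.5). Take $\mathbb H$ to be the Sobolev space of order two. The ball condition then holds if the conditional mean quantile functions have derivatives bounded away from zero and values bounded away from $0$ and $1$.

For matrices with the Cholesky metric, take $\mathbb H=\mathbb L$ to be the upper triangular matrices and $\Omega$ a compact convex set of Cholesky factors.

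### 4.2 Spherical and Other Manifold Data

**Proposition 3.** *Let $\Omega$ be a compact connected smooth Riemannian manifold without boundary, with geodesic distance, and assume [C1]–[C3]. Suppose that:*

*(a) no point of $\operatorname{supp}Y$ is a cut point of a point of $m(\operatorname{supp}X_I)$;*

*(b) for $x\in\operatorname{supp}X_I$, both $\Phi_x$ and $E\{d^2(Y,\cdot)\mid X_I=x\}$ have positive definite Hessians at $m(x)$;*

*(c) with $\xi_k=\operatorname{grad}\phi_k(m(X_I))$, no nontrivial linear combination with constant coefficients of the $\xi_k$, or of the $\tilde X_k\xi_k$, vanishes almost surely.*

*Then [C4] holds.*

## 5 Concluding Remarks

The budget of FRiSO must diverge, but slowly enough to satisfy (5). Within that range a constant threshold separates the important predictors from the others. Exact zeros are governed by the narrower range (6) and by the index $\bar\chi_n$.

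Our assumptions differ from those of TWM, chiefly through compactness of $\Omega$, the conditional covariance bound in [C2], and [C4]. The results concern global minimizers of (2), deterministic budgets, and a fixed number of important predictors with fixed effects. Theorem 3 is a worst-case statement about the total $L$, so a particular design may tolerate a larger budget. Growing $s$, data-driven budgets and the boundary case $\bar\chi_n\to1$ are not treated here.

## Appendix

Constants $c,C>0$ do not depend on $n$. Stochastic orders are uniform in $i,j,\omega$, and in $\lambda$ or $a$ over the stated ranges. For random $x$, $o_p(x)$ means $x\,o_p(1)$, and likewise for $O_p$. Outer probability is used where measurability is in question.

For vectors with Hilbert space entries, $\|v\|_q$ is the $\ell_q$ norm of $(\|v_j\|)_j$ and $\langle v,z\rangle=\sum_j\langle v_j,z_j\rangle$. We write $\|h\|_{\mathbb P_n}^2=\mathbb P_n\|h\|^2$. The centered design matrix is $\mathbf X$, with columns $\mathbf X_j$, and $\iota_j$ is the $j$th unit vector.

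By [C1] and [C2], the eigenvalues of $\Sigma$ and $\operatorname{cov}(Z)$ lie in $[c,C]$, and
$$E(Z\mid X_I,Y)=0,\qquad|Z_j|\le C,\qquad\sum_{j\in N}|\Gamma_j|^2\le C.\tag{7}$$
We use three standard facts.

**(F1)** An average of $n$ independent centered Hilbert space variables with norms at most $B$ has norm above $t$ with probability at most $2\exp\{-nt^2/(2B^2)\}$ (Pinelis 1994, Theorem 3.5). For fixed $B$, the largest of $O(p^2)$ such averages is therefore $O_p(\epsilon)$.

**(F2)** Let $\xi=\xi(X)\in\mathbb R^q$ have bounded entries. Let $\psi(X,Y,\cdot)$ be uniformly Lipschitz on a space of fixed finite dimension, and uniformly bounded at zero. Symmetrization and the vector contraction inequality (Maurer 2016) give
$$E\sup_A|(\mathbb P_n-E)\psi(X,Y,A^T\xi)|\le C(1+M)\sqrt{\log(2q)/n},$$
where $A$ ranges over matrices whose columns have $\ell_1$ norm at most $M$.

**(F3)** For compact $\mathcal T'\subset\mathcal T$ and $\eta>0$, there is $\eta'>0$ with the following property. If $t\in\mathcal T'$ and a function is uniformly within $\eta'$ of $\Phi_t$, then its minimizers are within $\eta$ of $m(t)$. This follows from [C3](i) and compactness. In particular, $m$ is continuous.

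For $\tau\ge1$ and $\sum_j\lambda_j\le\tau$, put
$$\nu=\min\{1,\max_{k\in I}1/\lambda_k\},\qquad\rho=|A_\lambda^TX| .$$
Note that $\nu\ge1/\tau$. The first lemma rests on the Cauchy–Schwarz inequality that links adaptive ridge regression to the lasso (Grandvalet 1998).

**Lemma 1.** *(a) If $Q\succeq0$, $\sigma>0$, $\sum_j\lambda_j\le\sigma$ and $v=(Q+\Lambda^{-1})^{-1}z$, then*
$$\langle v,Qv\rangle+\|v\|_1^2/\sigma\le\langle v,z\rangle,\qquad\|v\|_1\le\sigma\|z\|_\infty,\qquad\langle v,Qv\rangle\le\sigma\|z\|_\infty^2 .$$
*(b) The columns of $A_\lambda$ have $\ell_2$ norm at most $C\nu$ and $\ell_1$ norm at most $C\sqrt\tau\,\nu$. Hence $E\rho^4\le C\nu^4$, and $\mathbb P_n\rho^2=O_p(\nu^2)$ if $\tau\epsilon\to0$.*

*Proof.* Since $v=\Lambda(z-Qv)$, we have
$$\langle v,z\rangle=\langle v,Qv\rangle+\sum_{\lambda_j>0}\|v_j\|^2/\lambda_j .$$
The sum is at least $\|v\|_1^2/\sigma$, and $\langle v,z\rangle\le\|v\|_1\|z\|_\infty$. This proves (a).

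With $Q=\Sigma$, part (a) gives $\|v\|_2\le C\|z\|_2$ and $\|v\|_1\le C\sqrt\tau\|z\|_2$. Column $k$ of $A_\lambda$ equals $\iota_k-(\Sigma+\Lambda^{-1})^{-1}\Sigma\iota_k$. When $\lambda_k>0$ it also equals $(\Sigma+\Lambda^{-1})^{-1}\iota_k/\lambda_k$. The column bounds follow. Finally, [C2] bounds $E\rho^4$, and (F1) gives $(\mathbb P_n-E)\rho^2=O_p(\epsilon\tau\nu^2)$. □

For any bounded Hilbert space valued $W=W(Y)$, define $b_0$, $b=(b_k)_{k\in I}$ and $h^*$ as in [C4](i). We pad $b$ with zeros when a $p$-vector is needed. The ridge coefficients and fitted values are
$$\beta=(S+\Lambda^{-1})^{-1}\mathbf X^TW/n,\qquad\hat h_i=\bar W+(x_i-\bar x)^T\beta .$$
For $W=d^2(Y,\omega)$, the value $\hat h_i$ is the criterion (1) at $x_i$.

**Lemma 2.** *Let $\tau\ge1$ and $\tau^3\epsilon^2\to0$, and write $\hat h_i=b_0+t_\lambda(x_i)^Tb+R_i$. Uniformly over $\sum_j\lambda_j\le\tau$,*
$$\max_i\|R_i\|=o_p(1),\qquad\|R\|_{\mathbb P_n}=o_p(\nu),\qquad\|\beta-b\|_1=O_p(\sqrt\tau\,\nu).$$
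*For $W=d^2(Y,\omega)$, we have $\sup_\omega\max_i|R_i|=O_p(\tau\delta_n+\tau^{3/2}\epsilon)$.*

*Proof.* The residual $e=W-h^*$ satisfies $Ee=0$ and $E(Xe)=0$. Thus $\bar e$ and the entries of $\mathbf X^Te/n$ are $O_p(\epsilon)$. Let $\beta^0=b-A_\lambda b$ be the population ridge coefficient. Subtracting the normal equations gives
$$\beta-\beta^0=(S+\Lambda^{-1})^{-1}z,\qquad z=\mathbf X^Te/n+(S-\Sigma)A_\lambda b,$$
and $\|z\|_\infty=O_p\{\epsilon(1+\sqrt\tau\nu)\}$. Also,
$$R_i=\bar e+\bar x^TA_\lambda b+(x_i-\bar x)^T(\beta-\beta^0).$$
By Lemma 1, $\|\beta-\beta^0\|_1$ and $\max_i\|R_i\|$ are $O_p(\tau\epsilon+\tau^{3/2}\epsilon\nu)$, while $\|R\|_{\mathbb P_n}=O_p(\sqrt\tau\epsilon+\tau\epsilon\nu)$. The first three claims follow from $1/\tau\le\nu\le1$.

For $W=d^2(Y,\omega)$, the terms involving $e$ are $O_p(\delta_n)$ uniformly in $\omega$, and the same calculation applies. □

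We prove Theorem 4 first, because Theorem 1 uses it.

*Proof of Theorem 4.* Let $\mathcal R(\lambda)=E\,d^2\{Y,m(t_\lambda(X))\}$ and $\mathcal R^*=E\,d^2\{Y,m(X_I)\}$. Fix $M,\eta>0$. Choose a Lipschitz function $\psi:\Omega\times\mathbb R^s\to[0,\operatorname{diam}(\Omega)^2]$ that is within $\eta$ of $d^2\{y,m(t)\}$ for $t\in\mathcal T$ with $|t|\le M$.

By Lemma 2 and (F3), $d\{\hat R(x_i;\lambda),m(t_\lambda(x_i))\}=o_p(1)$ uniformly over the pairs $(i,\lambda)$ with $|t_\lambda(x_i)|\le M$. By Lemma 1, the event $|t_\lambda(X)|>M$ has probability at most $CM^{-2}$ and empirical frequency $O_p(1)M^{-2}$. By (F2), $(\mathbb P_n-E)\psi\{Y,t_\lambda(X)\}=O_p(\sqrt\tau\epsilon)$. Since $M$ and $\eta$ are arbitrary,
$$\sup_\lambda|f(\lambda)-\mathcal R(\lambda)|=o_p(1).\tag{8}$$
This argument also applies to a fixed $\tau\ge1$.

Dividing the budget equally over $I$ gives $\mathcal R\to\mathcal R^*$. Hence $\mathcal R(\hat\lambda)\to\mathcal R^*$ in probability.

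Now fix $M$. By [C3](iii) and boundedness of $\Omega$, there is $\eta>0$ such that, whenever $\min_{k\in I}\lambda_k\le M$, the distance $d\{m(t_\lambda(X)),m(X_I)\}$ is at least $\eta$ with probability at least $\eta$. By [C3](ii) and compactness, the smallest conditional excess risk at distance at least $\eta$ from $m(X_I)$ is almost surely positive. Its law does not depend on $n$, so it exceeds some $\eta'>0$ with probability at least $1-\eta/2$. Thus $\mathcal R(\lambda)\ge\mathcal R^*+\eta\eta'/2$ for all such $\lambda$. This proves that $\min_{k\in I}\hat\lambda_k\to\infty$.

With probability tending to one, therefore, $I\subset\hat A$. Also $|\hat A|\le\tau$, so the eigenvalues of $S_{\hat A\hat A}$ are at least $c-O_p(\tau\epsilon)$. Set $\phi_j=0$ for $j\in N$ and $e(\omega)=d^2(Y,\omega)-\Phi_{X_I}(\omega)$. Then
$$|\hat\phi_{\hat A}(\omega)-\phi_{\hat A}(\omega)|=|S_{\hat A\hat A}^{-1}\mathbf X_{\hat A}^Te(\omega)/n|=O_p(\sqrt\tau\,\delta_n)=o_p(\tau^{-1/2}).$$

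It remains to check that $\phi_k\not\equiv0$ for $k\in I$. Otherwise, set $\lambda_k=0$ and $\lambda_N=0$, and let the remaining coordinates diverge. Then $\Phi_{t_\lambda(x)}\to\Phi_{x_I}$ uniformly, and (F3) contradicts [C3](iii). □

*Proof of Theorem 1.* The assumptions give $\epsilon=o(\tau^{-3/2})$ and $\delta_n\le C\epsilon$, so Theorem 4 applies.

**Step 1: The allocation on $I$.** Let $\lambda$ be either $\hat\lambda$ or $(\tau a^*,0)$. In both cases $\nu=o_p(1)$. With $W$ from [C4], put
$$D=X^TA_\lambda b,\qquad\Delta_i=\hat h_i-h_i^*=-D_i+R_i .$$
By Lemma 2 and (F3), there is $r_0>0$ such that, with probability tending to one, $\rho_i\le r_0$ implies that $\hat R(x_i;\lambda)\in\Omega_0$ and that $\hat h_i$ lies in the ball of [C4](ii). The weights in (1) average to one, so for these $i$,
$$d^2\{Y_i,\hat R(x_i;\lambda)\}=\ell_i(\hat h_i).\tag{9}$$
Use Taylor's theorem when $\rho_i\le r_0$, and boundedness of $d$, $g$ and $H$ otherwise. For all $i$ this gives
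$$\Big|d^2\{Y_i,\hat R(x_i;\lambda)\}-\ell_i(h_i^*)-\langle g_i,\Delta_i\rangle-\tfrac12\langle\Delta_i,H_i\Delta_i\rangle\Big|\le C\{\|R_i\|^2+\rho_i^2\min(\rho_i,1)\}.\tag{10}$$

For any $M>0$,
$$\rho^2\min(\rho,1)\le M\nu^2\rho+\nu^2(\rho^2/\nu^2-M)_+ .$$
The variable $\rho^2/\nu^2$ is a linear combination of the products $X_jX_l$, with coefficients of $\ell_1$ norm at most $C\tau$. By (F2) and Lemma 1,
$$\mathbb P_n(\rho^2/\nu^2-M)_+\le C/M+O_p(\tau\epsilon).$$
Since $\mathbb P_n\rho=o_p(1)$ and $M$ is arbitrary, the right side of (10) has average $o_p(\nu^2)$.

For the linear term, write $\Delta_i=\bar e+(x_i-\bar x)^T(\beta-b)$. By (3), (F1) and Lemma 2,
$$\mathbb P_n\langle g,\Delta\rangle=O_p(\epsilon^2+\epsilon\sqrt\tau\nu)=o_p(\nu^2).$$
In the quadratic term, replacing $\Delta$ by $-D$ costs $o_p(\nu^2)$. Applying (F1) to the variables $X_jX_l\langle b_k,Hb_{k'}\rangle$ shows that replacing $\mathbb P_n$ by $E$ then costs $O_p(\epsilon\tau\nu^2)$. Therefore
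$$f(\lambda)=\mathbb P_n\ell(h^*)+\tfrac12E\langle D,\bar HD\rangle+o_p(\nu^2),\tag{11}$$
where the expectation treats $\lambda$ as fixed.

By [C1], $E(D\mid X_I)=\tilde X^TP_\lambda b$ with $P_\lambda=[(\Sigma^{-1}+\Lambda)^{-1}]_{II}$. Block inversion gives $0\preceq P_\lambda^{-1}-\Lambda_I\preceq(\Sigma^{-1})_{II}$, so $P_\lambda=\Lambda_I^{-1}+O(\nu^2)$. Since $\bar H\succeq0$ depends only on $X_I$, the conditional Jensen inequality gives
$$\tfrac12E\langle D,\bar HD\rangle\ge G(\lambda_I)-C\nu^3 .$$
When $\lambda_N=0$, the variable $D$ is a function of $X_I$, and equality holds up to $O(\nu^3)$.

Now use $f(\hat\lambda)\le f(\tau a^*,0)$ in (11), together with $G(\lambda_I)\ge c\nu^2$ and the homogeneity of $G$. For $\hat a=\hat\lambda_I/\tau$ we obtain $G(\hat a)\le G^*+o_p(1)$. Hence $\hat a\to a^*$ in probability and $L=o_p(\tau)$.

**Step 2: The gradient when $\lambda_N=0$.** Let $\mathcal K=\{a:a_k\ge a_k^*/2,\ \sum_ka_k\le1\}$. If $\lambda_I/\tau\in\mathcal K$ and $\sum_j\lambda_j\le\tau$, then $\max_i\rho_i\le C\tau^{-1/2}$ by Lemma 1. For all these $\lambda$, with probability tending to one, (9) holds for every $i$, and $\max_i\|\Delta_i\|=o_p(1)$.

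For $a\in\mathcal K$ put $\lambda^\circ=(\tau a,0)$ and
$$\mathbf B=(\mathrm{Id}+\mathbf X_I\Lambda_I\mathbf X_I^T/n)^{-1},\qquad J=(\mathrm{Id}+\Lambda_IS_{II})^{-1}.$$
Then $\tau J=\Sigma_{II}^{-1}\operatorname{diag}(a)^{-1}+o_p(1)$ and $\mathbf B\mathbf X_I=\mathbf X_IJ$. Also $\mathbf B=\mathrm{Id}-\mathbf X_I(S_{II}+\Lambda_I^{-1})^{-1}\mathbf X_I^T/n$. Hence for $j\in N$,
$$(\mathbf B\mathbf X_j)_i=Z_{ij}+x_{iI}^TJ\Gamma_j+(1,x_{iI}^T)c_j,\qquad|c_j|=O_p(\epsilon).\tag{12}$$

The fit at $\lambda^\circ$ is $\hat h^\circ=W-\mathbf B(W-\bar W)$, so $\hat h_i^\circ-h_i^*=-x_{iI}^TJb+O_p(\epsilon)$. The gradients $g_i^\circ=\nabla\ell_i(\hat h_i^\circ)$ thus satisfy $g_i^\circ=g_i-\tau^{-1}H_iU_{a,i}+o_p(\tau^{-1})$. It follows that
$$\mathbb P_ng^\circ=O_p(\tau^{-1}),\qquad\tau\,\mathbb P_n(\tilde X_kg^\circ)=-q_k(a)+o_p(1).\tag{13}$$
Differentiating the resolvent, as Coulter et al. (2024) do for distributions, gives for every $j$
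$$\partial_jf(\lambda^\circ)=\langle v_j,u_j\rangle,\qquad u_j=\mathbf X_j^T\mathbf BW/n,\qquad v_j=\mathbf X_j^T\mathbf Bg^\circ/n .$$
For $k\in I$ we get $\tau u_k=b_k/a_k+o_p(1)$ and $\tau^2v_k=-q_k(a)/a_k+o_p(1)$. Consequently
$$\sum_{k\in I}a_k\,\partial_kf(\lambda^\circ)=-\tau^{-3}\{2G(a)+o_p(1)\}.\tag{14}$$

For $j\in N$ put $\zeta_j=\mathbb P_n(Z_jg)$ and $z_j=\Gamma_j^T\Sigma_{II}Jb\in V$. Then $\|z_j\|=O_p(|\Gamma_j|/\tau)$ and $\tau z_j=w_j(a)+o_p(1)$. We claim that
$$u_j=z_j+O_p(\epsilon),\qquad v_j=\zeta_j-\tau^{-2}y_j(a)+o_p(\tau^{-2}).\tag{15}$$
The first relation follows from $u_j=S_{jI}Jb+\mathbf X_j^T\mathbf Be/n$ and (12). The second follows from (12) and (13), once we show that $\mathbb P_nZ_j(g^\circ-g)=o_p(\tau^{-2})$.

To show this, condition on all the $(x_{iI},Y_i)$. The functions $a\mapsto g_i^\circ-g_i$ are then fixed, with suprema and Lipschitz constants $O_p(1/\tau)$. By (7), the $Z_{ij}$ are bounded, centered and independent over $i$. Apply (F1) with a union bound over $j$ and a $1/n$-net of $\mathcal K$. The resulting bound is
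$$O_p\{\tau^{-1}\sqrt{\log(np)/n}\}=o_p(\tau^{-2}),$$
which proves (15).

By (F1), $E\|\zeta_j\|^4\le C/n^2$. Together with (7) and (F1), this gives
$$\|\zeta\|_\infty=O_p(\epsilon),\qquad\|\zeta\|_2^2=O_p(p/n),\qquad\sum_{j\in N}\|\zeta_j\|^4|\Gamma_j|^2=O_p(n^{-2}).\tag{16}$$

**Step 3: A basic inequality.** Take $a=\hat a$ and $\lambda=\hat\lambda$, and work on the event $L>0$. Eliminating $\beta_I$ from the normal equations gives
$$\hat h-\hat h^\circ=\mathbf B\mathbf X_N\beta_N,\qquad\beta_N=(T+\Lambda_N^{-1})^{-1}u_N,\qquad T=\mathbf X_N^T\mathbf B\mathbf X_N/n\succeq0 .$$
By (12), $T=T'+T''$, where $T'=\operatorname{cov}(Z)+\Gamma^T\Sigma_{II}J\Gamma$ and the entries of $T''$ are $O_p(\epsilon)$. The matrix $T'$ is within $O_p(1/\tau)$ of $\operatorname{cov}(Z)$ in operator norm.

Split $\beta_N=\beta'+\beta''$, where $\beta'=(T+\Lambda_N^{-1})^{-1}z$ has entries in $V$. Define
$$\mathcal E=\|\beta'\|_2^2+L/\tau^3 .$$
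Lemma 1(a) with $\sigma=L$, together with $\mathbf B^2\preceq\mathbf B$, gives
$$\|\beta'\|_1=O_p(L/\tau),\qquad\|\beta''\|_1=O_p(L\epsilon),\qquad\|\mathbf B\mathbf X_N\beta''\|_{\mathbb P_n}^2=O_p(L\epsilon^2)=o_p(\mathcal E).\tag{17}$$
The same lemma gives
$$c\|\beta'\|_2^2+\{L^{-1}-O_p(\epsilon)\}\|\beta'\|_1^2\le\|\beta'\|_2\|z\|_2 .$$
Here $L\epsilon\le\tau\epsilon\to0$ and $\|z\|_2=O_p(1/\tau)$. So $\|\beta'\|_2=O_p(1/\tau)$ and
$$\epsilon\|\beta'\|_1^2=O_p(\epsilon L/\tau^2)=o_p(\mathcal E).\tag{18}$$

We now expand $f(\hat\lambda)=\mathbb P_n\ell(\hat h)$ about $\hat h^\circ$. By (12), (17) and (18),
$$\|\hat h-\hat h^\circ-Z^T\beta'\|_{\mathbb P_n}^2=o_p(\mathcal E),\qquad\|Z^T\beta'\|_{\mathbb P_n}^2=O_p(\mathcal E).$$
The Hessian of $\ell_i$ between $\hat h_i^\circ$ and $\hat h_i$ is $H_i+o_p(1)$. The second-order term is therefore $\frac12\mathbb P_n\langle Z^T\beta',HZ^T\beta'\rangle+o_p(\mathcal E)$.

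Since $V$ has fixed finite dimension, (F1) and (18) allow us to replace $\mathbb P_n$ by $E$ at cost $o_p(\mathcal E)$. By (3), [C2] and [C4](iii), for any fixed $\beta'$ with entries in $V$,
$$E\langle Z^T\beta',\bar HZ^T\beta'\rangle\ge K^{-1}\sum_jE\langle\beta_j',\bar H\beta_j'\rangle\ge c\|\beta'\|_2^2 .$$
The first-order term is $\langle v_N,\beta_N\rangle$. By (15) and (17), it equals $\langle\zeta-\tau^{-2}y,\beta'\rangle+o_p(\mathcal E)$, where $y_j=y_j(a^*)$. Thus
$$f(\hat\lambda)-f(\lambda^\circ)\ge c\|\beta'\|_2^2+\langle\zeta-\tau^{-2}y,\beta'\rangle-o_p(\mathcal E).$$

Following TWM, we compare $\hat\lambda$ with the feasible point $\check\lambda=\tau\lambda^\circ/(\tau-L)$, which returns the budget $L$ to the important predictors. Integrating (14) along the segment from $\lambda^\circ$ to $\check\lambda$, and using $L=o_p(\tau)$, gives
$$f(\lambda^\circ)-f(\check\lambda)=\{2G^*+o_p(1)\}L/\tau^3 .$$
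Since $f(\hat\lambda)\le f(\check\lambda)$, we conclude that
$$c\|\beta'\|_2^2+2G^*L/\tau^3\le\langle\tau^{-2}y-\zeta,\beta'\rangle+o_p(\mathcal E).\tag{19}$$

**Step 4: The rate.** Put $\Xi=\sum_j\|\zeta_j\|\|\beta_j'\|$. By (7), $\|y\|_2\le C$, so (19) implies
$$\mathcal E=O_p(\tau^{-2}\mathcal E^{1/2}+\Xi).\tag{20}$$
First, $\Xi\le\|\zeta\|_2\,\mathcal E^{1/2}$. With (16) and (20), this gives $\mathcal E=O_p(\tau^{-4}+p/n)$.

Second, write $\beta_j'=\hat\lambda_ju_j'$ with $u'=z-T'\beta'-T''\beta'$. The Cauchy–Schwarz inequality, (16) and (18) give
$$\begin{aligned}\Xi^2&\le L\sum_j\|\zeta_j\|^2\|\beta_j'\|\|u_j'\|\\&\le L\Big[\|\beta'\|_2\Big(\sum_j\|\zeta_j\|^4\|z_j\|^2\Big)^{1/2}+O_p(\epsilon^2)\big(\|\beta'\|_2^2+\epsilon\|\beta'\|_1^2\big)\Big]\\&=L\,O_p\{\mathcal E^{1/2}/(n\tau)+\epsilon^2\mathcal E\}.\end{aligned}$$
Since $L\le\tau^3\mathcal E$ and $\tau^3\epsilon^2\to0$, we get $\Xi=O_p(\tau n^{-1/2}\mathcal E^{3/4})+o_p(\mathcal E)$. Then (20) gives $\mathcal E=O_p(\tau^{-4}+\tau^4/n^2)$.

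Multiplying the two bounds on $\mathcal E$ by $\tau^3$ proves (4). Finally, $\kappa_n=\max\{\log p,\min(p,n^{1/7})\}$ and $\tau^7/n^2=(\tau^3n^{1/7}/n)^{7/3}$. Hence (5) implies both $\tau^3\log p=o(n)$ and $L=o_p(1)$. □

*Proof of Theorem 2.* Under (6), Theorem 1 gives $L=O_p(1/\tau)$. The entries of $T$ are $O_p(1)$, so (17) gives $u_j'=z_j+O_p(\tau^{-2})$. By (7) and (16), $\max_j\|\zeta_j\||\Gamma_j|=O_p(n^{-1/2})$, and hence
$$\|\zeta_j\|\|z_j\|=O_p(n^{-1/2}\tau^{-1})=o_p(\tau^{-3}).$$
It follows that, uniformly in $j\in N$,
$$\langle\tau^{-2}y_j-\zeta_j,u_j'\rangle=\tau^{-3}\{2G^*\chi_j+o_p(1)\}.$$
Substituting $\beta_j'=\hat\lambda_ju_j'$ in (19) gives $L\le\{\bar\chi_n+o_p(1)\}L$. If $\limsup\bar\chi_n<1$, then $L=0$ with probability tending to one. Theorem 1 also gives $P(I\subset\hat I)\to1$, which proves the first claim.

For the second claim, let $j$ attain $\bar\chi_n$. On the event $L=0$ we have $\hat\lambda=\lambda^\circ$, and the direction $\iota_j-(\hat a,0)$ is feasible. By (14), (15) and the bound on $\|\zeta_j\|\|z_j\|$, the derivative of $f$ in this direction is
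$$\tau^{-3}\{2G^*(1-\bar\chi_n)+o_p(1)\}.$$
If $\liminf\bar\chi_n>1$, this is negative with probability tending to one, which is impossible at a minimizer. Hence $P(L=0)\to0$. □

*Proof of Theorem 3.* In part (a) we may assume $\tau\to\infty$, because $\hat\lambda_k\le\tau$. Budgets that do not diverge are treated for part (b) at the end. It is enough to produce failure along a subsequence.

Let $X_1,Z_2,\dots,Z_p$ be uniform on $[-\sqrt3,\sqrt3]$ and let $e$ be a random sign, all independent. Set
$$X_j=\gamma_jX_1+Z_j,\qquad Y=\theta X_1+e,\qquad\Omega=[-3,3],$$
with fixed $\theta\in(0,1]$ and bounded $|\gamma|$. Conditions [C1] and [C2] hold, and Proposition 2 gives [C3] and [C4]. Here $\chi_j=\gamma_j^2$.

Suppose that $L=o_p(1)$. In this proof let
$$\mathbf B=(\mathrm{Id}+\mathbf X\Lambda\mathbf X^T/n)^{-1},\qquad u=\mathbf X^T\mathbf BY/n,\qquad v=\mathbf X^T\mathbf B^2Y/n,$$
all evaluated at $\hat\lambda$. Let $\hat\theta$ and $\hat\gamma_j$ be the least squares slopes of $Y$ and $X_j$ on $X_1$. Put $\hat T=S_{NN}-S_{11}\hat\gamma\hat\gamma^T$ and $\hat\zeta=(\mathbf X_N-\mathbf X_1\hat\gamma^T)^TY/n$. The identities $u=\mathbf X^TY/n-S\Lambda u$ and $v=u-S\Lambda v$ become
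$$\begin{aligned}(\hat\lambda_1+S_{11}^{-1})u_1&=\hat\theta-\hat\gamma^T\Lambda_Nu_N,&u_N&=\hat\gamma u_1+\hat\zeta-\hat T\Lambda_Nu_N,\\(\hat\lambda_1+S_{11}^{-1})v_1&=u_1/S_{11}-\hat\gamma^T\Lambda_Nv_N,\quad&v_N&=\hat\gamma v_1+\hat\zeta-\hat T\Lambda_N(u_N+v_N).\end{aligned}\tag{21}$$

Let $\bar\epsilon=\min(1,\epsilon)$. The entries of $\hat\gamma-\gamma$, $\hat\zeta$ and $\hat T-\mathrm{Id}$ are $O_p(\bar\epsilon)$. Moreover $\hat\zeta_j=\zeta_j+O_p(\bar\epsilon n^{-1/2})$, where now the $\zeta_j=\mathbb P_n(Z_je)$ are independent averages of $n$ uniform variables.

Since $\mathbf B$ is a contraction, $u$ and $v$ have bounded entries. Then (21) yields
$$u_1=\{\theta+o_p(1)\}/\tau,\qquad v_1=o_p(1/\tau),\qquad\|u_N\|_\infty+\|v_N\|_\infty=O_p(\|\gamma\|_\infty/\tau+\bar\epsilon).$$
The ridge coefficients are $\Lambda u$, so the linear fits equal $\theta x_{i1}+o_p(1)$ and are interior to $\Omega$. Thus $\partial_jf(\hat\lambda)=-2u_jv_j$. Since $\hat\lambda_1>0$, optimality requires, with probability tending to one,
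$$u_jv_j\le u_1v_1\quad\text{for all }j.\tag{22}$$

If the upper bound in (5) fails, then Case 1 or Case 2 below holds along a subsequence, for some $c_0>0$. If an upper bound in (6) fails, then Case 1 or Case 3 does.

**Case 1: $\tau^3\epsilon^2\ge c_0$.** Take $\gamma=0$. By (21), both $u_j$ and $v_j$ equal $\zeta_j+o_p(\bar\epsilon)$ for $j\in N$, and $u_1v_1=\theta^2/\tau^3+o_p(\bar\epsilon^2)$. Since $\tau^{-3}\le\bar\epsilon^2/c_0$ for large $n$, (22) implies
$$\|\zeta\|_\infty^2\le\{\theta^2/c_0+o_p(1)\}\bar\epsilon^2 .$$

On the other hand, $P(\zeta_j\ge t)\ge c\exp(-Cnt^2)$ for $0<t\le c$. To see this, split the sum into $\lceil C'nt^2\rceil$ nearly equal blocks. By symmetry and the Paley–Zygmund inequality, each block sum exceeds a fixed multiple of its standard deviation with probability bounded below.

By independence over $j$, there is an absolute constant $c_1>0$ with $P(\|\zeta\|_\infty\ge c_1\bar\epsilon)\ge c_1$. Choosing $\theta^2<c_0c_1^2$ gives a contradiction. So $L\not\to0$, which also rules out $P(\hat I=I)\to1$.

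**Case 2: $\tau^3\epsilon^2\to0$ and $\tau^3\min(p,n^{1/7})\ge c_0n$.** Take $\theta=1$ and $k=\lfloor c_0n/(2\tau^3)\rfloor$. Then $k\to\infty$ and $k\le p/2$. Let $\gamma_j=\sqrt n/\tau^2$ for $k$ indices, and $\gamma_j=0$ otherwise. Since $\tau\ge cn^{2/7}$, we have $|\gamma|^2\le c_0n^2/\tau^7=O(1)$.

In this case $\log p=o(n^{1/7})$. Consequently
$$\epsilon=o(1/\tau),\qquad\epsilon=o(\sqrt n/\tau^3),\qquad\epsilon/\tau=o(n^{-1/2}),\qquad\sqrt n/\tau^4=o(n^{-1/2}).$$
Using these in (21), we find $v_1=\{1+o_p(1)\}/\tau^2$ and, uniformly over the $k$ indices,
$$u_j=\{1+o_p(1)\}\sqrt n/\tau^3,\qquad(1+\hat\lambda_j)v_j=\zeta_j-\hat\lambda_ju_j+o_p(n^{-1/2}).$$
By (22), $v_j\le\{1+o_p(1)\}n^{-1/2}$. Hence, with probability tending to one, each of these indices with $\zeta_j\ge3n^{-1/2}$ has $\hat\lambda_j\ge\tau^3/n$.

By the central limit theorem and independence, the proportion of such indices converges to a positive constant. So $L\ge ck\tau^3/n\ge c'>0$ with probability tending to one, a contradiction.

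**Case 3: $\tau^3\epsilon^2\to0$ and $\tau^4\ge c_0n$.** Take $\theta=1$, $\gamma_2=1/2$ and all other $\gamma_j=0$, so that $\bar\chi_n=1/4$. Suppose that $P(L=0)\to1$. Then (21) gives $u_1v_1=\{1+o_p(1)\}/\tau^3$ and
$$u_2=\frac{1+o_p(1)}{2\tau},\qquad v_2=\hat\zeta_2+\frac{1+o_p(1)}{2\tau^2}.$$
By (22), $\sqrt n\,\hat\zeta_2\le2/\sqrt{c_0}$ with probability tending to one. This contradicts the asymptotic standard normality of $\sqrt n\,\hat\zeta_2$.

**Bounded budgets in part (b).** Suppose that $\tau\le M$ along a subsequence. If $p\ge3$ along a further subsequence, take independent uniform predictors as above and the noiseless response $Y=X_1+\theta X_2$, so that $I=\{1,2\}$ and $\bar\chi_n=0$. On the face $\lambda_N=0$ and for $\theta\le1/2$, the derivatives $\partial_1f$ and $\partial_2f$ converge uniformly to $-2(1+\lambda_1)^{-3}$ and $-2\theta^2(1+\lambda_2)^{-3}$. If $\theta^2<(1+M)^{-3}$, then with probability tending to one every minimizer on this face has $\lambda_2=0$. Hence $P(\hat I=I)\to0$ along the subsequence.

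This last argument needs room for two important predictors. When $p=2$, a bounded budget can give $\hat I=I$. Accordingly, "(6) fails" in part (b) is to be read as follows: either $\tau\to\infty$ and one of the two upper bounds fails, or $\tau\not\to\infty$ and $p_n\ge3$ for all $n$. □

*Proof of Proposition 1.* On $[-2,2]$ let
$$\varphi(\omega)=\omega^2(1-|\omega|)^2\sin^2\big(20\log\big|1-|\omega|\big|\big),\qquad\varphi(\pm1)=0 .$$
This function is Lipschitz, and $0\le\varphi(\omega)\le\omega^2$. Add two points $o_\pm$ to the interval, with $d^2(o_\pm,\omega)=B^2\pm\varphi(\omega)$ and $d(o_+,o_-)=B$. For large $B$ this defines a compact metric space.

Let $X_1$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $X_2$ be an independent random sign. With probability $3/4$, independently of $X$, let $Y=X_1$. Otherwise let $Y=o_+$ if $X_1\ne0$, and $Y=o_-$ if $X_1=0$. On the interval,
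$$E\{d^2(Y,\omega)\mid X_1=x\}=\tfrac34(\omega-x)^2+\tfrac14B^2+\tfrac14(2x^2-1)\varphi(\omega),$$
which is uniquely minimized at $\omega=x$. At $o_\pm$ the conditional criterion is even in $x$ and at least $3B^2/4$, so these points minimize neither it nor $\Phi_t$. Since $2X_1^2-1$ is orthogonal to $1$ and $X_1$, we have $m(t)=t$ on $\mathcal T=[-1,1]$.

Here $t_\lambda(X)=(1-z)X_1$ with $z=(1+\lambda_1/2)^{-1}$. The bias is $z^2/2$, as in a linear model, so the listed conditions hold. However,
$$\mathcal R(\lambda)-\mathcal R^*=\tfrac18z^2\{3+(1-z)^2\sin^2(20\log z)\}.$$
Choose budgets $\tau^{(l)}\to\infty$ for which $z_l=(1+\tau^{(l)}/2)^{-1}$ satisfies $\sin^2(20\log z_l)=1$. Allocations with $\lambda_2\le1$ have excess risk $\{4+o(1)\}z_l^2/8$. The allocation with $z=e^{\pi/40}z_l$ has excess risk $3e^{\pi/20}z_l^2/8$, and $3e^{\pi/20}<4$.

By (8), $P(\hat\lambda_2>1)\to1$ for each fixed large $l$. Letting $l$ grow sufficiently slowly with $n$ completes the proof. □

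*Proof of Proposition 2.* Take $\Omega_0=\Omega$, $W=Y$ and $\Psi(h,\omega)=\|\omega\|_{\mathbb L}^2-2\langle h,\omega\rangle_{\mathbb L}$. Then $\pi$ is the projection onto $\Omega$, and $m(t)=\pi(b_0+t^Tb)$. This gives [C3](i) and (ii) with $\mathcal T=\mathbb R^s$.

Near $h^*$ we have $\pi(h)=h$, so $\ell(h)=\|Y-h\|_{\mathbb L}^2$ and $\langle v,Hv\rangle=2\|v\|_{\mathbb L}^2$. Since $\operatorname{cov}(\tilde X)$ is positive definite and the $b_k$ are nonzero, [C4] follows.

For [C3](iii), use the norm of $\mathbb L$ and let $D=X^TA_\lambda b\in V$. The set $\Omega$ contains a ball of some fixed radius $r$ about $h^*$ within $h^*+V$. Hence $h^*-D$ is within $(\|D\|-r)_+$ of $\Omega$, and the triangle inequality gives
$$d\{m(X_I),m(t_\lambda(X))\}\ge\min(r,\|D\|).$$
Row $k$ of $(\mathrm{Id}+\Lambda\Sigma)A_\lambda b=b$ shows that $\|b_k\|\le(1+C\lambda_k)\|A_\lambda b\|_2$. Therefore $E\|D\|^2\ge c/(1+CM)^2$ when $\lambda_k\le M$. Also $E\|D\|^4\le C$ by Lemma 1. The Paley–Zygmund inequality now gives [C3](iii). □

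*Proof of Proposition 3.* By (a) and compactness, the functions $d^2(y,\cdot)$ with $y\in\operatorname{supp}Y$ are smooth on a common neighborhood of $m(\operatorname{supp}X_I)$, with uniformly bounded derivatives of each order. Multiply them by a smooth cutoff that equals one on a smaller neighborhood $\Omega_0$. This defines a bounded variable $W$ in a Sobolev space $\mathbb H$ embedded in $C^5(\Omega)$. With $\Psi(h,\omega)=h(\omega)$, we obtain [C4](i). The entropy integral is finite because $\Omega$ is a compact manifold.

A function that is close to $\Phi_x$ in $C^2(\Omega_0)$ attains its minimum over $\Omega_0$ near $m(x)$, where it is strictly convex by (b). The implicit function theorem applied to $\operatorname{grad}h(\omega)=0$ gives [C4](ii). The bounds are uniform because $\operatorname{supp}X_I$ is compact.

At $X_I=x$, the derivative of $\pi$ at $h^*$ in the direction $v$ is $-\{\operatorname{Hess}\Phi_x\}^{-1}\operatorname{grad}v$, evaluated at $m(x)$. The conditional Fréchet function has zero gradient at $m(x)$. By the chain rule and (b), $\langle v,\bar Hv\rangle$ is therefore a positive definite quadratic form in $\operatorname{grad}v(m(x))$. Since $b_k=\phi_k$ on $\Omega_0$, assumption (c) gives [C4](iii). □
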